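\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\tA}{\widetilde{\ten{A}}}
\newcommand{\tP}{\widetilde{\ten{P}}}
\newcommand{\hP}{\widehat{\ten{P}}}
\newcommand{\hU}{\widehat{\bm U}}
\newcommand{\Err}{\mathrm{Err}(\widehat{\bm c},\bm c^*)}
\newcommand{\ps}{\overline{\psi}}

\begin{document}

\begin{center}
\large\bf A SHORT PROOF OF CONSISTENT COMMUNITY DETECTION\\
IN PRIVATIZED MULTI-LAYER NETWORKS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Personalized edge flipping lets every node of a multi-layer network choose its
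own level of privacy. Zhen, Xu and Wang (2024) state a rate for the Hamming error
of a Tucker-based clustering of the flipped network. In this paper, we derive that
rate by a short argument whose only concentration tool is the scalar Bernstein
inequality. The statement first has to be repaired. As printed, it fails for every
estimator, because the signal condition is placed on the wrong mode and the number
of layers is unrestricted. With the signal condition corrected, we prove a bound for
any number of layers and communities. It consists of the stated rate, without its
logarithmic factor, and a second-order remainder. For boundedly many communities on
$n$ nodes, the remainder is absorbed in the stated rate if there are $O(n)$ layers
and the noise level is $\Omega(\log n/n)$. The stated rate is already unattainable
with $n\log^3 n$ layers.

\vspace{6pt}
\noindent{\it Key words and phrases:} Community detection, differential privacy,
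stochastic block model, tensor concentration, Tucker decomposition.
\end{quotation}

\section{Introduction}

Multi-layer networks record several kinds of interaction among the same
individuals, and these interactions are often sensitive. A common safeguard is to
flip each edge indicator at random before release, which provides local
differential privacy. The effect of uniform flipping on spectral clustering was
studied by \citet{hehir}. \citet{zxw} let the flipping probabilities depend on the
preferences of the nodes, and recover the communities from a Tucker approximation
of the debiased adjacency tensor. Their main result, Theorem~1, bounds the fraction
of misclassified nodes.

Results of this kind are usually assembled from a tensor concentration inequality,
a perturbation theorem for singular subspaces, and the clustering analysis of
\citet{lr}. The first ingredient is the hard one. For a centered Bernoulli tensor of
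side $n$ with success probabilities at most $p$, where $np\ge\log n$, the rate in
question calls for a spectral norm of order $\sqrt{np\log n}$. The bounds of
\citet{lcl} and \citet{zz21} are of order $\sqrt{np}\log n$, and that of
\citet{boe} is of order $\sqrt{np}+\log^2n$. The sharp order $\sqrt{np}$ was obtained
recently by \citet{zz26} and \citet{dw}; see \citet{lp} for much sparser tensors.

In this paper, we give a proof that uses none of these results, and no matrix
concentration inequality or $\sin\Theta$ theorem. It rests on two observations.
First, the normal equations of the Tucker fit express the subspace error as a
linear term, which needs only a variance computation, plus a quadratic term.
Second, the norm bound needed for the quadratic term has a half-page proof. We
split the entries into light and heavy ones, following Kahn and Szemer\'edi
\citep{fks}, but let the threshold depend on the smallest coordinate involved. The
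heavy entries are then handled in one line, with no discrepancy estimate or case
analysis.

We do not prove the theorem exactly as printed, since it is false. Two examples
show that no estimator attains its bound under its hypotheses, and we state
explicitly what is added. All references to \citet{zxw} are to the arXiv text,
which does not include proofs. The journal version has a supplement, whose proof of
this theorem we have not been able to examine.

Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:method} describes the
estimator and states three lemmas. Section~\ref{sec:theory} gives the error
bounds, Section~\ref{sec:ex} presents the counterexamples, and
Section~\ref{sec:conc} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Tensors and Multi-layer Networks}

Write $[n]=\{1,\dots,n\}$. A tensor $\ten X\in\mathbb R^{n\times n\times L}$ has
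slices $\bm X^{(1)},\dots,\bm X^{(L)}$. Its mode-1 matricization is
$\mathcal M_1(\ten X)=[\bm X^{(1)},\dots,\bm X^{(L)}]$, and the rows of
$\mathcal M_3(\ten X)$ are the vectorized slices. A fiber is a vector obtained by
fixing two indices. The spectral norm $\|\ten X\|$ is the maximum of
$\sum_{i,j,l}\ten X_{i,j,l}x_iy_jz_l$ over unit vectors $\bm x,\bm y,\bm z$. We write
$\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute
entry, $\sigma_k$ for the $k$-th largest singular value, and $\bm M^+$ for the
pseudoinverse. The letter $C$ denotes a constant that may change between lines,
and $a_n=\Omega(b_n)$ means $b_n=O(a_n)$.

In the degree-corrected multi-layer stochastic block model, node $i\in[n]$ has a
label $c_i^*\in[K]$ and a degree parameter $d_i$. The core tensor
$\ten B\in[0,1]^{K\times K\times L}$ has symmetric slices $\bm B^{(l)}$. The
adjacency tensor $\ten A$ has symmetric slices, and its entries $\ten A_{i,j,l}$
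with $i\le j$ are independent Bernoulli variables with means
$d_id_j\bm B^{(l)}_{c_i^*,c_j^*}$. All parameters, including $K$ and $L$, may depend
on $n$. We put $N=2n+L$.

\subsection{Personalized Edge-flipping}

Node $i$ chooses a preference $f_i\in(0,1]$. Independently for $i\le j$ and
$l\in[L]$, the entry $\ten A_{i,j,l}$ is kept with probability $(1+f_if_j)/2$ and
flipped otherwise. Its privacy budget $\epsilon_{i,j}$ satisfies
$f_if_j=\tanh(\epsilon_{i,j}/2)$. The released entry is Bernoulli with mean
\begin{equation}\label{eq:q}
q_{i,j,l}=\tP_{i,j,l}+\frac{1-f_if_j}{2},\qquad\text{where }
\tP_{i,j,l}=f_id_i\,f_jd_j\,\bm B^{(l)}_{c_i^*,c_j^*}.
\end{equation}
Subtracting the known quantity $(1-f_if_j)/2$ gives the debiased tensor
$\tA=\tP+\ten E$, where $\ten E$ has symmetric slices and centered Bernoulli
entries.

Throughout, we assume $0<f_id_i=O(1)$ uniformly in $i$. This is tacit in
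\citet{zxw}. Their bound is infinite if some $f_id_i=0$. Moreover, when all $f_i=1$,
replacing $(d_i,\ten B)$ by $(td_i,\ten B/t^2)$ leaves the model unchanged but
sends their bound to zero as $t\to\infty$.

\section{Tucker Decomposition after Debiasing}\label{sec:method}

\subsection{The Estimator}

The method of \citet{zxw} consists of the following steps, for a fixed tolerance
$\tau\ge0$.
\begin{enumerate}
\item Compute the Tucker approximation $\hP$ of $\tA$ with rank $(K,K,L_0)$, where
$L_0=\min\{K(K+1)/2,L\}$, and with a common factor $\hU\in\mathbb R^{n\times K}$,
having orthonormal columns, in the first two modes.
\item Set $\bm y_i=\hU_{i,:}/\|\hU_{i,:}\|$, with $\bm y_i=\bm 0$ for a zero row.
\item Find labels $\widehat c_i\in[K]$ and centers $\bm w_1,\dots,\bm w_K$ that
minimize $\sum_i\|\bm y_i-\bm w_{\widehat c_i}\|$ up to a factor $1+\tau$.
\end{enumerate}
They do not specify a routine for Step~1, and we give it its standard
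least-squares meaning \citep{kb}. For a given $\hU$, the best slices are
$\hU\bm C^{(l)}\hU^\top$ with $\bm C^{(l)}=\hU^\top\widetilde{\bm A}^{(l)}\hU$. These
$\bm C^{(l)}$ are symmetric and so span at most $L_0$ dimensions. The third rank
constraint is therefore inactive, and
\begin{equation}\label{eq:ls}
\hP\in\operatorname*{arg\,min}_{\ten X\in\mathcal F}\|\tA-\ten X\|_F,
\end{equation}
where $\mathcal F$ is the set of tensors with slices $\bm Q\bm C^{(l)}\bm Q^\top$, for
some $\bm Q\in\mathbb R^{n\times K}$ and symmetric $\bm C^{(l)}$. This is the
orthogonal linked matrix factorization analyzed by \citet{pc}. The accuracy of
$\widehat{\bm c}$ is measured by
\[
\Err=\min_{\pi\in S_K}\frac1n\sum_{i=1}^nI\big(c_i^*\ne\pi(\widehat c_i)\big),
\]
where $S_K$ is the set of permutations of $[K]$.

\subsection{Three Lemmas}

Let $n_k$ be the size of community $k$, and define
\[
\gamma_k=\sum_{c_i^*=k}(f_id_i)^2,\qquad
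v_k=\frac1{n_k^2}\sum_{c_i^*=k}\frac{\gamma_k}{(f_id_i)^2},\qquad
\bm U_{i,k}=\frac{f_id_i}{\sqrt{\gamma_k}}\,I(c_i^*=k).
\]
The matrix $\bm U$ has orthonormal columns, and the slices of $\tP$ are
$\bm U\bm\Gamma\bm B^{(l)}\bm\Gamma\bm U^\top$ with
$\bm\Gamma=\mathrm{diag}(\sqrt{\gamma_1},\dots,\sqrt{\gamma_K})$. In particular,
$\tP\in\mathcal F$. Put
\[
\bm P=\mathcal M_1(\tP),\quad \bm E=\mathcal M_1(\ten E),\quad
\lambda=\sigma_K(\bm P),\quad \delta=\|(\bm I-\hU\hU^\top)\bm U\|_F .
\]

\begin{lemma}\label{lem:fit}
If $\lambda>0$, then $\delta\le\|\bm E\bm P^+\|_F+24K^2\|\ten E\|^2/\lambda^2$.
\end{lemma}

Lemma~\ref{lem:fit} is deterministic and does not require the noise to be small.
Its proof starts from the usual basic inequality for least squares, as in
\citet{zx}. Expansions with a linear leading term are also familiar in tensor
inference \citep{xzz}.

\begin{lemma}\label{lem:noise}
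Let $p=\max q_{i,j,l}$ and $N\ge8$. With probability at least $1-4/N$,
\[
\|\ten E\|^2\le C(Np+\log N)\log N,
\]
where $C$ is an absolute constant.
\end{lemma}

Lemma~\ref{lem:noise} is weaker than the sharp bound of \citet{zz26}, which is also
proved by a light--heavy decomposition. Its interest lies in the brevity of its
proof.

\begin{lemma}\label{lem:cluster}
With $n_{\max}=\max_kn_k$ and $n_{\min}=\min_kn_k$,
\[
\Err\le4(2+\tau)\Big(1+\frac{n_{\max}}{n_{\min}}\Big)\frac{n_{\max}}{n}
\Big(\sum_{k=1}^Kv_k\Big)^{1/2}\delta .
\]
\end{lemma}

Lemma~\ref{lem:cluster} holds for any $\hU$ with orthonormal columns. It is the
spherical $K$-medians argument of \citet{lr}, with a counting step that removes
the need for $\delta$ to be small.

\section{Theory}\label{sec:theory}

For a sparsity level $s_n>0$, define
\[
\varphi_n=1-\min_if_i+4s_n,\qquad \ps=\frac1n\sum_{i=1}^n(f_id_i)^2,\qquad
\rho_n=\frac{\sqrt{\varphi_n\log n}}{\sqrt{nL}\,s_n\ps}.
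\]

\begin{assumption}\label{a1}
$n_{\max}=O(n_{\min})$.
\end{assumption}
\begin{assumption}\label{a2}
$\max_k\gamma_k=O(\min_k\gamma_k)$.
\end{assumption}
\begin{assumption}\label{a3}
$\|\ten B\|_\infty=O(s_n)$ and $\rho_n\to0$.
\end{assumption}
\begin{assumption}\label{a4}
$\sigma_K(\mathcal M_1(\ten B))=\Omega(\sqrt{KL}\,s_n)$.
\end{assumption}

Assumptions~\ref{a1}--\ref{a3} are those of \citet{zxw}, except that we drop their
requirement $(f_id_i)^2=O(\gamma_{c_i^*}/n_{c_i^*})$. In place of
Assumption~\ref{a4}, they take $\mathcal M_1(\ten B)$ to have rank $K$ and require
\begin{equation}\label{eq:mode3}
\sigma_{\min}(\mathcal M_3(\ten B))=\Omega(\sqrt L\,s_n),
\end{equation}
where $\sigma_{\min}$ is the least non-zero singular value. Their Theorem~1 asserts
that
\begin{equation}\label{eq:claim}
\Err=O_p\bigg(\Big(\sum_{k=1}^Kv_k\Big)^{1/2}\rho_n\bigg).
\end{equation}

For bounded $K$, Assumption~\ref{a4} is just \eqref{eq:mode3} with mode 1 in place
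of mode 3. For any $K$, it follows from \eqref{eq:mode3} when
$\mathcal M_3(\ten B)$ has the largest possible rank $K(K+1)/2$. Indeed, the slices
then span the symmetric matrices. For a unit vector $\bm x$ and
$\bm S_k=(\bm x\bm e_k^\top+\bm e_k\bm x^\top)/2$, this gives
\[
\sum_l\|\bm B^{(l)}\bm x\|^2=\sum_{k,l}\langle\bm B^{(l)},\bm S_k\rangle^2
\ge\sigma_{\min}^2(\mathcal M_3(\ten B))\sum_k\|\bm S_k\|_F^2
=\frac{K+1}{2}\,\sigma_{\min}^2(\mathcal M_3(\ten B)).
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a4},
\[
\Err=O_p\bigg(\Big(\sum_{k=1}^Kv_k\Big)^{1/2}
\Big(\frac{\rho_n}{\sqrt{\log n}}+r_n\Big)\bigg),\qquad
r_n=\frac{K^2(N\varphi_n+\log N)\log N}{n^2Ls_n^2\ps^{\,2}}.
\]
In particular, \eqref{eq:claim} holds whenever $r_n=O(\rho_n)$.
\end{theorem}

Theorem~\ref{thm:main} places no further restriction on $K$, $L$ or the sparsity.
The next corollary recovers both assertions of the original theorem.

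\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and $L=O(n)$.

(1) If $n\varphi_n=\Omega(\log n)$ and $K=O(\rho_n^{-1/2})$, then \eqref{eq:claim}
holds.

(2) If all $\epsilon_{i,j}$ equal some $\epsilon\le1$, $d_i\asymp1$ and $K=O(1)$, then
\[
\Err=O_p\bigg(\sqrt{\frac{\log n}{nLs_n^2\epsilon^2}}\bigg).
\]
\end{corollary}

In part (1), the condition on $K$ allows every bounded $K$. The condition on
$\varphi_n$ holds as soon as a single node has $f_i\le1-\log n/n$, or
$s_n\ge\log n/n$. In part (2), the conditions on $d_i$ and $K$ make explicit what is
used when the second rate of \citet{zxw} is read off from the first.

Corollary~\ref{cor} leaves out larger $K$, and very sparse networks with almost no
flipping. In the latter case the fit \eqref{eq:ls} can consist mostly of noise. For
instance, let $K=2$, $f_i=d_i=1$, $L=n$ and $s_n=n^{-7/4}$. Then $\rho_n\to0$ and
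$\|\tP\|_F\to0$. Yet $\|\hP\|_F^2=\|\tA\|_F^2-\|\tA-\hP\|_F^2\ge1$ whenever there is
an edge, because a single edge belongs to $\mathcal F$. Such localization is
commonly prevented by regularization \citep{jing}. The following complement, which
is not needed for Theorem~\ref{thm:main}, shows that a cap on the entries suffices.

\begin{theorem}\label{thm:cap}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and $KL=O(n)$. Then
\eqref{eq:claim} holds in each of the following cases.

(1) $\varphi_n=\Omega(1)$, as happens when some $f_i$ is bounded away from $1$.

(2) The minimization in \eqref{eq:ls} is restricted to $\|\ten X\|_\infty\le b_n$,
for a deterministic $b_n$ with $\|\tP\|_\infty\le b_n=O(\varphi_n)$.
\end{theorem}

\section{Counterexamples}\label{sec:ex}

We now show that both a new signal condition and a restriction on $L$ are needed.
Let $n$ be even, and take two communities of size $n/2$. Let $d_i=1$ and
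$f_i^2=\tanh(\epsilon/2)$ for an arbitrary fixed $\epsilon\in(0,1]$, and let
\[
\bm B^{(l)}=\frac{s_n}{2}\big(\bm 1\bm 1^\top+\kappa\,\bm\Xi^{(l)}\big),
\]
where each $\bm\Xi^{(l)}$ is a symmetric $2\times2$ matrix of signs. Layers with
unknown signs are also used for lower bounds by \citet{lzz}.

\medskip\noindent\textbf{Example 1.} Take $L=1$, $s_n=1$ and $\kappa=1/n$. Then
$\rho_n\asymp\sqrt{\log n/n}$.

\medskip\noindent\textbf{Example 2.} Take $L=\lceil n\log^3n\rceil$,
$s_n=n^{-1}(\log n)^{-0.9}$ and $\kappa=1$. Then $\rho_n\asymp(\log n)^{-0.1}$.

\begin{proposition}\label{prop}
In either example, and for any estimator $\widehat{\bm c}$ based on the released
network, the labels and signs can be chosen for all large even $n$ so that all the
assumptions of \citet{zxw} hold, $\ten B$ has Tucker rank $(2,2,L_0)$, and
$\Pr(\Err\ge1/3)\to1$. In Example~2, Assumption~\ref{a4} holds as well.
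\end{proposition}

Since $v_1=v_2=1$, Proposition~\ref{prop} contradicts \eqref{eq:claim} however
Step~1 is implemented. Example~1 shows that \eqref{eq:mode3} cannot replace
Assumption~\ref{a4}. Example~2 shows that $r_n$ cannot be deleted from
Theorem~\ref{thm:main}, and that the condition $L=O(n)$ in Corollary~\ref{cor} is
best possible up to a factor $\log^3n$.

\section{Conclusions}\label{sec:conc}

Once its hypotheses are repaired, the consistency theorem for personalized edge
flipping follows from the normal equations, the scalar Bernstein inequality and a
counting argument. The logarithm in its leading term turns out to be unnecessary.
Outside the ranges of Theorems~\ref{thm:main} and~\ref{thm:cap}, the bound
\eqref{eq:claim} can fail, and we have not located the exact boundary. We also do
not address the computation of \eqref{eq:ls}, although the proof of
Theorem~\ref{thm:main} applies to any stationary point that fits $\tA$ at least as
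well as $\tP$ does.

\appendix
\section{Appendix: Technical Proofs}

Let $Y_1,Y_2,\dots$ be finitely many independent centered variables, and let $t>0$.
If $|Y_i|\le b$ and $\sum_i\mathrm{Var}(Y_i)\le v$, Bernstein's inequality states that
\begin{equation}\label{eq:bern}
\Pr\Big(\sum_iY_i>\sqrt{2vt}+bt\Big)\le e^{-t}.
\end{equation}
Theorem~\ref{thm:cap} and Proposition~\ref{prop} also use Hoeffding's inequality,
which gives the same bound with threshold $(2t\sum_ib_i^2)^{1/2}$ when
$|Y_i|\le b_i$. Both can be found in \citet[Chapter~2]{blm}.

\subsection{The Main Theorem}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $\eta=\|\ten E\|$ and $\bm T=\mathcal M_1(\hP-\tP)$. For any $n\times n$ matrix
$\bm G$, the tensor with matricization $\bm G\bm T$ has rank at most $2K$ in each of
the first two modes. Expanding in orthonormal bases for these two modes writes it
as a sum of at most $4K^2$ mutually orthogonal rank-one tensors. By the
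Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
\langle\bm E,\bm G\bm T\rangle\le2K\eta\|\bm G\bm T\|_F .
\end{equation}
Since $\tP$ is feasible, $\|\bm E-\bm T\|_F\le\|\bm E\|_F$, that is,
\begin{equation}\label{eq:basic}
\|\bm T\|_F^2\le2\langle\bm E,\bm T\rangle .
\end{equation}
Taking $\bm G=\bm I$ in \eqref{eq:dual} gives $\|\bm T\|_F\le4K\eta$. Taking
$\bm G=\bm E\bm T^\top$, for which $\langle\bm E,\bm G\bm T\rangle=\|\bm G\|_F^2$, gives
$\|\bm E\bm T^\top\|_F\le2K\eta\|\bm T\|_F\le8K^2\eta^2$. Hence
$\|(\bm E-\bm T)\bm T^\top\|_F\le24K^2\eta^2$.

The slices $(\bm I+t\bm G)\widehat{\bm P}^{(l)}(\bm I+t\bm G)^\top$ define a tensor in
$\mathcal F$ for all $t$ and $\bm G$. As all slices are symmetric, the derivative of
the squared loss at $t=0$ is $-4\langle(\bm E-\bm T)(\bm P+\bm T)^\top,\bm G\rangle$.
It vanishes for every $\bm G$, so
$\bm T\bm P^\top=\bm E\bm P^\top+(\bm E-\bm T)\bm T^\top$. Multiplying on the right by
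$(\bm P\bm P^\top)^+$, whose spectral norm is $\lambda^{-2}$, yields
\[
\|\bm T\bm P^+\|_F\le\|\bm E\bm P^+\|_F+24K^2\eta^2/\lambda^2 .
\]
Finally, $\bm P\bm P^+=\bm U\bm U^\top$ and $(\bm I-\hU\hU^\top)(\bm P+\bm T)=\bm 0$, so
\begin{equation}\label{eq:delta}
\delta=\|(\bm I-\hU\hU^\top)\bm P\bm P^+\|_F
=\|(\bm I-\hU\hU^\top)\bm T\bm P^+\|_F\le\|\bm T\bm P^+\|_F .
\end{equation}
The last two displays prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Treating the parts $i\le j$ and $i>j$ separately, it suffices to prove the bound
with probability $1-2/N$ when the entries $\ten E_e$ are independent and centered,
with $|\ten E_e|\le1$, $\mathbb E\ten E_e^2\le p$ and $\mathbb E|\ten E_e|\le2p$. Put
$\Delta=Np+\log N$ and $\omega=\sqrt{\Delta/\log N}$. There are at most $N^2$
fibers. By \eqref{eq:bern} with $t=3\log N$, all of them have $l_1$-norm at most
$5\Delta$, except with probability $1/N$.

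\emph{Rounding.} Concatenate unit vectors $\bm x,\bm y,\bm z$ into
$\bm u\in\mathbb R^N$. An entry $e$ is then a triple $\{a,a',a''\}$ of coordinates,
and we must bound $\sum_e\ten E_eu_e$, where $u_e=u_au_{a'}u_{a''}$. Let
$H=\lceil\log_4N\rceil$. The sum is affine in each coordinate. So, choosing signs
one at a time, we can round every $|u_a|$ up to the set $\{2^{-h}:0\le h\le H\}$
without decreasing the sum. Afterwards $\|\bm u\|^2\le4\cdot3+N4^{-H}\le13$. Say that
$e$ has level $h$ if $\min_{a\in e}|u_a|=2^{-h}$. Call it heavy if
$|u_e|>\omega4^{-h}$, and light otherwise.

\emph{Heavy entries.} If $e$ is heavy and $a$ attains the minimum, then
$|u_a|<|u_{a'}u_{a''}|/\omega$, so $|u_e|\le u_{a'}^2u_{a''}^2/\omega$. Summing first
along the fiber determined by $\{a',a''\}$ gives
\[
\sum_{e\text{ heavy}}|\ten E_eu_e|\le5\Delta\|\bm u\|^4/\omega\le C\sqrt{\Delta\log N}.
\]

\emph{Light entries.} Let $S_h$ and $w_h$ be the sums of $\ten E_eu_e$ and of $u_e^2$
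over the light entries of level $h$. They depend on $\bm u$ only through the
positions and values of the coordinates with $|u_a|\ge2^{-h}$. Let $m_h$ be the
number of these coordinates. Given $h$ and $m_h=m\ge1$, there are at most
$\{2(H+1)N\}^m\le N^{2m}$ choices of positions and values. Apply \eqref{eq:bern} to
each choice with $t=4m\log N$. Except with probability
$(H+1)\sum_{m\ge1}N^{-2m}\le1/N$, for all $h$ and all rounded $\bm u$,
\[
S_h\le\sqrt{8p\,w_hm_h\log N}+4\omega\,4^{-h}m_h\log N ,
\]
the case $m_h=0$ being trivial. A geometric series for each coordinate gives
$\sum_h4^{-h}m_h\le\frac43\|\bm u\|^2\le18$, and hence $\sum_hm_h\le18\cdot4^H\le72N$.
Also $\sum_hw_h\le\|\bm u\|^6$. By the Cauchy--Schwarz inequality,
\[
\sum_hS_h\le C\sqrt{Np\log N}+72\,\omega\log N\le C\sqrt{\Delta\log N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Let $\bm O$ be the orthogonal polar factor of $\bm U^\top\hU$, and let
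$\sigma_k\in[0,1]$ be the singular values of $\bm U^\top\hU$. Then
$\|\hU-\bm U\bm O\|_F^2=2\sum_k(1-\sigma_k)\le2\sum_k(1-\sigma_k^2)=2\delta^2$. The rows
$\bm o_1,\dots,\bm o_K$ of $\bm O$ are $\sqrt2$ apart, and the $i$-th row of
$\bm U\bm O$ is $\|\bm U_{i,:}\|\bm o_{c_i^*}$. Use the inequality
$\big\|\bm a/\|\bm a\|-\bm b/\|\bm b\|\big\|\le2\|\bm a-\bm b\|/\|\bm b\|$, the
Cauchy--Schwarz inequality and $\sum_i\|\bm U_{i,:}\|^{-2}=\sum_kn_k^2v_k$ to get
\[
R:=\sum_i\|\bm y_i-\bm o_{c_i^*}\|
\le2\sum_i\frac{\|(\hU-\bm U\bm O)_{i,:}\|}{\|\bm U_{i,:}\|}
\le2\sqrt2\,\delta\,n_{\max}\Big(\sum_kv_k\Big)^{1/2}.
\]
The true labels with centers $\bm o_k$ are a candidate in Step~3, so
$\sum_i\|\bm w_{\widehat c_i}-\bm o_{c_i^*}\|\le(2+\tau)R$. Call node $i$ good if
$\|\bm w_{\widehat c_i}-\bm o_{c_i^*}\|<1/\sqrt2$. The number $M$ of other nodes is at
most $\sqrt2(2+\tau)R$, and good nodes from different communities have different
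estimated labels.

Suppose that exactly $g$ communities contain no good node, so $g\le M/n_{\min}$. As
there are only $K$ labels, at most $g$ of the other $K-g$ communities use more than
one label on their good nodes. Match each remaining community with its single
label, and extend this to a permutation. At most $M+gn_{\max}$ nodes are then
misclassified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:q}, $p\le1-\min_if_i+O(s_n)=O(\varphi_n)$. Since
$\bm P\bm P^\top=\bm U\bm\Gamma\big(\sum_l\bm B^{(l)}\bm\Gamma^2\bm B^{(l)}\big)\bm\Gamma\bm U^\top$
and $\sum_k\gamma_k=n\ps$, Assumptions~\ref{a2} and~\ref{a4} give
\begin{equation}\label{eq:lambda}
\lambda\ge\big(\min_k\gamma_k\big)\,\sigma_K(\mathcal M_1(\ten B))
=\Omega\big(ns_n\ps\sqrt{L/K}\big).
\end{equation}
The entries within a row of $\bm E$ are independent and centered, with variance at
most $p$. Therefore
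$\mathbb E\|\bm E\bm P^+\|_F^2\le np\|\bm P^+\|_F^2\le npK/\lambda^2$. Markov's
inequality and Lemmas~\ref{lem:fit} and~\ref{lem:noise} now give
$\delta=O_p(K\rho_n/\sqrt{\log n}+Kr_n)$. Since $n_{\max}/n=O(1/K)$ by
Assumption~\ref{a1}, Lemma~\ref{lem:cluster} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (1), $N\asymp n$ and $r_n=O(K^2\rho_n^2)=O(\rho_n)$. In (2),
$f_i^2=\tanh(\epsilon/2)\le1/2$, while Assumption~\ref{a4} and
$\|\ten B\|_\infty\le1$ force $s_n=O(1)$. Thus $\varphi_n\asymp1$,
$\ps\asymp\epsilon$ and $v_k\asymp1$, and (1) applies.
\end{proof}

\subsection{The Complement and the Counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
In both cases $\tP$ and $\bm 0$ are feasible. Hence \eqref{eq:basic} and
\eqref{eq:delta} hold, and $\|\hP\|_F\le2\|\tA\|_F\le N^2$. A feasible tensor of norm
at most $N^2$ is a cubic function of at most $nK+LK^2$ numbers in $[-N^2,N^2]$,
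namely the entries of an orthonormal $\bm Q$ and of the $\bm C^{(l)}$. Divide their
range into cells of side $N^{-C}$, and pick one feasible tensor from each cell that
contains one. This gives a feasible $N^{-4}$-net in Frobenius norm with at most
$e^t$ points, where $t=CnK\log n$.

Apply Hoeffding's inequality in case (1), and \eqref{eq:bern} in case (2), to the
independent entries with $i\le j$, with $2t$ in place of $t$. With probability at
least $1-e^{-t}$, every $\ten X$ in the net satisfies
\[
\langle\ten E,\ten X-\tP\rangle\le C\sqrt{\varphi_nt}\,\|\ten X-\tP\|_F+C\varphi_nt .
\]
From $\rho_n\to0$, $\ps=O(1)$ and $s_n\le\varphi_n$ we get $nL\varphi_n\to\infty$, so
$\varphi_n\ge N^{-2}$ for large $n$. Since $\|\ten E\|_F\le N^2$, the display extends
from the nearest net point to $\ten X=\hP$, with a larger $C$. Then
\eqref{eq:basic} gives $\|\bm T\|_F=O_p(\sqrt{\varphi_nnK\log n})$. By
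\eqref{eq:delta} and \eqref{eq:lambda}, $\delta\le\|\bm T\|_F/\lambda=O_p(K\rho_n)$, and
Lemma~\ref{lem:cluster} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Draw a uniform balanced labeling $\bm c^*$ and, independently, three uniform signs
for each layer. The first three assumptions of \citet{zxw} always hold. In
Example~1, $\mathcal M_3(\ten B)$ is a single row whose norm tends to $1$, and
$\bm B^{(1)}$ has rank two unless its three signs agree. In Example~2, the three
distinct columns of $\mathcal M_3(\ten B)/s_n$ have independent Bernoulli$(1/2)$
entries. Their Gram matrix divided by $L$ converges in probability to
$(\bm I+\bm 1\bm 1^\top)/4$. This gives \eqref{eq:mode3} with rank three, and hence
Assumption~\ref{a4}. In both examples, the signs are therefore admissible with
probability at least $1/2$ for large $n$.

The released entries have means $q+\beta\,\bm\Xi^{(l)}_{c_i^*,c_j^*}$, where
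$q\in[1/4,1/2]$ and $0\le\beta\le s_n\kappa/4$. Thus
$\alpha:=\beta^2/\{q(1-q)\}\le s_n^2\kappa^2$. Let $\mathbb Q_{\bm c}$ be the law of the
released network given $\bm c^*=\bm c$, averaged over the signs. Let $\mathbb Q_0$ be
the law with independent Bernoulli$(q)$ entries. With $\bm\Xi'$ an independent copy
of the signs,
\[
\mathbb E_{\mathbb Q_0}\Big(\frac{d\mathbb Q_{\bm c}}{d\mathbb Q_0}\Big)^2
=\mathbb E\prod_l\prod_{i\le j}
\Big(1+\alpha\,\bm\Xi^{(l)}_{c_i,c_j}\bm\Xi'^{(l)}_{c_i,c_j}\Big)
\le\exp(Ln^4\alpha^2)=e^{o(n)},
\]
where we used $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$.

Let $F_{\bm c}$ be the event $\mathrm{Err}(\widehat{\bm c},\bm c)<1/3$. By Hoeffding's
inequality and $\binom{n}{n/2}\ge2^n/(n+1)$, any fixed value of $\widehat{\bm c}$
achieves this for at most a fraction $2(n+1)e^{-n/18}$ of the balanced labelings.
Averaging over $\bm c$ and applying the Cauchy--Schwarz inequality,
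\[
\operatorname*{avg}_{\bm c}\mathbb Q_{\bm c}(F_{\bm c})
\le\Big(e^{o(n)}\operatorname*{avg}_{\bm c}\mathbb Q_0(F_{\bm c})\Big)^{1/2}
\le e^{-n/36+o(n)}.
\]
Conditioning on admissible signs at most doubles this probability. Hence some
admissible choice of labels and signs has $\Pr(\Err<1/3)\to0$.
\end{proof}

\end{document}
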